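\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dense}{\textnormal{\textsc{dense}}}
\newcommand{\alphabest}{\alpha_{\textnormal{\textsc{best}}}}
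\newcommand{\sdp}[1]{\lVert #1\rVert_{\mathrm{sdp}}}
\newcommand{\one}[1]{\lVert #1\rVert_{1}}

\title{Correlation Clustering and Sparse Recovery:\\
A Simple Proof that Graph Sketches Match Classical Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for the disjoint union of cliques closest to a given
$n$-vertex graph. Assadi, Khanna, and Putterman (STOC 2025) showed that a linear
sketch of $\Ot(n)$ bits is enough to match, in polynomial time and up to an
additive $o(1)$, the approximation ratio $\alpha$ of any polynomial-time classical
algorithm for this problem. Their proof goes through sketches for spectral
sparsifiers and for low-strength edges.

\medskip
We give a short proof that uses neither. Our sketch applies ordinary sparse
recovery to $O(\log n)$ random sets of vertex pairs. The recovery algorithm samples
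the mistakes of its current clustering, uses them to compute a new clustering, and
doubles the sampling rate. When sparse recovery fails, the failure itself shows
that the current clustering is good enough. The analysis rests on one concentration
lemma, used twice, and gives ratio $\alpha+\eps$ with $O(\eps^{-2}n\log^2 n)$ bits.
The known consequences for dynamic streams, MPC, and distributed communication
follow.
\end{abstract}

\section{Introduction}\label{sec:intro}

In correlation clustering, we partition the vertices of a simple graph $G$ and pay
one unit for every \emph{mistake}: an edge whose endpoints are separated, or a
non-adjacent pair that is placed together. We write $\OPT(G)$ for the least possible
cost. This paper gives a simpler proof that the problem can be approximated as well
from a near-linear size sketch of $G$ as from $G$ itself.

\subsection{Correlation Clustering and Graph Sketches}

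A graph sketch~\cite{AGM12} is a short list of linear measurements of the adjacency
matrix. Sketches of $\Ot(n)$ bits determine a near-optimal clustering if exponential
time is allowed~\cite{ACGMW15,BCMT23}. Polynomial time is harder to achieve, because
the best classical algorithms expect an unweighted graph as input, and these sketches
do not supply one. Assadi, Khanna, and Putterman~\cite{AKP25} overcame this
obstacle. With $\alphabest$ denoting the best ratio achievable by a classical
polynomial-time algorithm, their main theorem is the following.

\begin{result}[\cite{AKP25}]\label{res:main}
Graphs on $n$ vertices admit a randomized linear sketch of $\Ot(n)$ bits, together
with a polynomial-time recovery algorithm whose output is, with high probability, an
$(\alphabest+o(1))$-approximate correlation clustering.
\end{result}

Their proof builds a simple graph with approximately the same cuts as $G$ and
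exactly as many edges. It removes the edges of low strength using one
sketch~\cite{AGM12,KPS24}, and obtains a spectral sparsifier of the rest using
another~\cite{KLMMS14}. A convex program turns the sparsifier into a graph with
weights in $[0,1]$, which is then rounded. The rounding is analyzed with Karger's
cut-counting bound~\cite{Kar93} and, to get the number of edges exactly right, a
theorem on the mode of Poisson binomial distributions. We know of no other proof, and
we ask:

\begin{quote}
\emph{Does Result~\ref{res:main} need the theory of graph sparsification at all?}
\end{quote}

\subsection{A Different Target: Error Proportional to the Optimum}

It does not. In place of preserving each cut up to a small fraction of its own value,
we aim for a single additive error bound that is small compared with $\OPT(G)$.

\begin{result}\label{res:model}
For every $\eps\in(0,1)$, a randomized linear sketch of $O(\eps^{-2}n\log^2 n)$ bits
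suffices to compute, in polynomial time and with high probability, a simple graph
$\Gt$ such that the costs of every clustering in $\Gt$ and in $G$ differ by at most
$\eps\cdot\OPT(G)$.
\end{result}

Running a classical algorithm on $\Gt$ gives Result~\ref{res:main}. The only
sketching primitive in our proof is exact recovery of sparse vectors.

\subsection{Implication to Sublinear Algorithms}

Our sketching matrix has an $\Ot(n)$-bit description. We therefore also recover the
three algorithms that~\cite{AKP25} derive from Result~\ref{res:main}.

\begin{corollary}[\cite{AKP25}]\label{cor:models}
An $(\alphabest+o(1))$-approximate correlation clustering can be computed in
polynomial time, with high probability, using any of the following:
\begin{enumerate}
\item[(a)] $\Ot(nm)$ total communication, when the edges are split among $m$ machines;
\item[(b)] $O(1)$ rounds of Massively Parallel Computation (MPC), in each of which
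every machine sends and receives $\Ot(n)$ bits;
\item[(c)] one pass over a stream of edge insertions and deletions, with $\Ot(n)$
memory.
\end{enumerate}
\end{corollary}

\begin{remark}
\normalfont
As in~\cite{AKP25}, the final recovery step may use polynomial space. That paper
also proves de-sparsification theorems for cuts and spectra, and gives an
insertion-only algorithm that is deterministic during the stream. We neither use nor
reprove those results.
\end{remark}

\subsection{Our Techniques}

A uniform sample of $O(n/\eps^2)$ edges determines the cost of every clustering up to
$\eps$ times the number of edges. This error can be far larger than $\OPT(G)$.
However, linearity lets us subtract any clustering $P$ from $G$ after the sketch has
been taken, and so sample the \emph{mistakes of $P$} instead. The error then drops to
$\eps$ times the cost of $P$. By projecting the resulting estimate onto graphs with
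weights in $[0,1]$ and rounding, we get a simple graph with comparable error, and the
classical algorithm turns it into a new clustering.

We repeat this at sampling rates $\ldots,\frac14,\frac12,1$, for as long as the
sampled mistakes are few enough for sparse recovery. If we succeed at rate $1$, we
know $G$ exactly. If recovery fails, the cost of the current clustering must be
$\Omega(1/\eps)$ times the error with which it was computed. That error was then
negligible, and we can stop.

Like~\cite{AKP25}, we use convex optimization and independent rounding. Our program
minimizes a fixed norm over a cube, and our rounding needs no connectivity
assumption and no exact edge count. Sampling and rounding are both analyzed by a
union bound over pairs of sign vectors, followed by Grothendieck's inequality.

\subsection{Related Work}

Several of our ingredients have appeared before. Projecting a noisy graph onto
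weights in $[0,1]$ in cut norm and then rounding is due to Gupta, Roth, and
Ullman~\cite{GRU12}, building on~\cite{AN06}. Bun, Eli\'a\v{s}, and
Kulkarni~\cite{BEK21} applied it to private correlation clustering; see
also~\cite{EKK26}. Lemma~\ref{lem:noise} follows the argument of Gu\'edon and
Vershynin~\cite{GV16} for sparse random graphs. Ahn et al.~\cite{ACGMW15} subtract a
clustering from a sketch in order to estimate its cost, and Cao et al.~\cite{CCL26}
represent a dynamic graph by a clustering together with its mistakes. Recovering in
stages, each guided by the previous one, is a familiar pattern in graph
sketching~\cite{AGM12,KLMMS14}. Our contribution is the loop described above, which
turns additive guarantees into the multiplicative one of Result~\ref{res:main}.

Streaming algorithms with specific constant ratios appear
in~\cite{AW22,BCMT23,CKLPU24}, among others. Classical ratios have improved from
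$2.5$~\cite{ACN08} to $1.485$~\cite{CCL24}, and a recent preprint
gives $1.387$~\cite{GS26}. Result~\ref{res:main} transfers each such improvement to
sketches.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The vertex set is $\{1,\ldots,n\}$ with $n\geq 2$, and vectors in $\R^N$, where
$N=\binom n2$, are indexed by pairs of vertices. We identify a simple graph with its
indicator vector in $\{0,1\}^N$, and call a vector in $[0,1]^N$ a \emph{fractional
graph}. For a set $S$ of pairs, $Z|_S$ is $Z$ with the coordinates outside $S$ set to
zero. ``With high probability'' means with probability $1-O(n^{-c})$, where the
constant $c$ can be chosen as large as we like.

\paragraph{Correlation clustering.}
We identify a clustering with the vector $P\in\{0,1\}^N$ in which $P_{uv}=1$ iff $u$
and $v$ share a cluster. Its cost in a simple or fractional graph $Y$ is
\[
\CC_Y(P)=\one{Y-P}=\sum_e\,(Y_e+P_e-2Y_eP_e).
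\]
Throughout, $\cA$ is a polynomial-time algorithm that returns an $\alpha$-approximate
clustering of any simple graph with high probability, where
$1\leq\alpha=O(1)$.\footnote{A constant success probability can be boosted by
repeating the algorithm and keeping the cheapest answer. By Markov's inequality, the
same works for a guarantee in expectation, with $n^2$ repetitions and a factor $1+1/n$
lost in the ratio.}

\paragraph{Concentration.}
We use one standard tail bound, proved in Appendix~\ref{app:omitted} for completeness.
Limited independence serves only to keep the description of the sketching matrix
short.

\begin{proposition}[cf.~\cite{SSS95}]\label{prop:tail}
Let $X$ be a sum of $2n$-wise independent, mean-zero random variables in $[-1,1]$
whose variances sum to at most $B$, where $B\geq 2n$. Then
$\Pr[|X|\geq\tau]\leq(2nB/\tau^2)^n$ for all $\tau>0$.
\end{proposition}

\subsection{The Semidefinite Norm}

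\begin{definition}
Let $\cE\subseteq[-1,1]^N$ be the set of vectors $(\langle a_u,a_v\rangle)_{u<v}$,
where $a_1,\ldots,a_n$ range over unit vectors in $\R^n$. The \textbf{semidefinite
norm} of $Z\in\R^N$ is $\sdp{Z}=\max_{X\in\cE}|\langle Z,X\rangle|$.
\end{definition}

We need two textbook facts. The first is Grothendieck's inequality, applied to the
upper triangular matrix with entries $Z_{uv}$; its constant is known to be below
$1.79$.

\begin{proposition}[Grothendieck's inequality; see~\cite{Kri77,AN06}]\label{prop:groth}
For every $Z\in\R^N$,
\[
\sdp{Z}\leq 2\max_{x,y\in\{-1,1\}^n}\ \sum_{u<v}Z_{uv}\,x_u\,y_v .
\]
\end{proposition}

\begin{proposition}[Convex minimization; cf.~{\cite[Theorem 4.3.13]{GLS88}}]\label{prop:convex}
Let $K\subseteq[-1,1]^N$ be a closed convex set that contains a given ball of radius
$1/2$ and has a polynomial-time membership test. Let $f:\R^N\to\R$ be convex,
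$\Lambda$-Lipschitz, and computable to any requested number of bits in polynomial
time. Then a rational point of $K$ that minimizes $f$ over $K$ up to an additive
$\delta$ can be found in time $\poly(N,\log\Lambda,\log(1/\delta))$.
\end{proposition}

The set $\cE$ is such a $K$. It consists of the off-diagonal parts of the positive
semidefinite matrices with unit diagonal, and it contains the ball of radius $1/2$
around the origin. Thus $\sdp{\cdot}$ can be evaluated to any precision in polynomial
time; this is just the Max-Cut semidefinite program. The norm is convex and at most
$\one{\cdot}$, so the proposition applies again with $K=[0,1]^N$. Hence, given an
integer vector $H$, we can find in polynomial time a fractional graph $Y$ that
minimizes $\sdp{Y-H}$ up to an additive $1$. We call $Y$ a \textbf{projection} of $H$.

\subsection{Graph Sketches}

A \textbf{linear sketch} of $G$ is a vector $\Phi\cdot G$, where $\Phi$ is a random
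integer matrix that is independent of $G$ and has entries bounded by $\poly(n)$. The
recovery algorithm sees only $\Phi$ and $\Phi\cdot G$. We use the following standard
sketch, whose construction is recalled in Appendix~\ref{app:omitted}.

\begin{proposition}[Sparse recovery; cf.~\cite{JST11}]\label{prop:sparse}
For every $s\geq1$, there are a random $(2s+1)\times N$ sketching matrix $\Phi$,
described by $O(\log n)$ bits, and a $\poly(n,s)$-time decoder with the following
property. For each fixed $Z\in\{-1,0,1\}^N$, with high probability, the decoder given
$\Phi\cdot Z$ returns $Z$ if $\one{Z}\leq s$ and reports \dense\ otherwise.
\end{proposition}

\section{Sparse Recovery for Correlation Clustering: Proofs of
Results~\ref{res:main} and~\ref{res:model}}\label{sec:main}

The formal version of Result~\ref{res:main} is as follows. It applies to any $\cA$,
and in particular to one with ratio $\alphabest$.

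\begin{theorem}\label{thm:main}
There is a linear sketch of $\Ot(n)$ bits from which, for every simple $n$-vertex
graph $G$, an $(\alpha+o(1))$-approximate correlation clustering of $G$ can be
computed in polynomial time with high probability.
\end{theorem}

We derive it from the next theorem. We have not tried to optimize constants.

\begin{theorem}\label{thm:model}
Let $0<\eps\leq 1/(1400\alpha)$. There is a linear sketch of $O(\eps^{-2}n\log^2n)$
bits from which, for every simple $n$-vertex graph $G$, one can compute in time
$\poly(n,1/\eps)$ a simple graph $\Gt$ that with high probability satisfies
\[
\sdp{\Gt-G}\leq 228\,\alpha\eps\cdot\OPT(G).
\]
\end{theorem}

We first deduce Theorem~\ref{thm:main}. We then describe the sketch and its recovery
algorithm, analyze one round of that algorithm, and conclude the proof of
Theorem~\ref{thm:model}.

\subsection{Correlation Clustering from the Semidefinite Norm}

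\begin{lemma}\label{lem:cost}
Let $Y$ be a fractional graph and $P$ a clustering. Then
\begin{enumerate}
\item[(a)] $|\CC_Y(P)-\CC_G(P)|\leq 3\sdp{Y-G}$;
\item[(b)] if $P$ is $\alpha$-approximate for $Y$, then
$\CC_G(P)\leq\alpha\cdot\big(\OPT(G)+6\sdp{Y-G}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every clustering lies in $\cE$: give the vertices of the $i$-th cluster the $i$-th
standard basis vector. This includes the all-ones vector $\mathbf 1$. Part (a) now
follows from
\[
\CC_Y(P)-\CC_G(P)=\langle Y-G,\mathbf 1\rangle-2\langle Y-G,P\rangle .
\]
For (b), let $P^*$ be optimal for $G$, and apply (a) to both sides of
$\CC_Y(P)\leq\alpha\cdot\CC_Y(P^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:model} with $\eps=1/(1400\alpha\log_2 n)$ and return
$\cA(\Gt)$. By Lemma~\ref{lem:cost}(b), its cost in $G$ is at most
$(\alpha+O(\eps))\cdot\OPT(G)$.
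\end{proof}

Similarly, Result~\ref{res:model} follows from Theorem~\ref{thm:model} and
Lemma~\ref{lem:cost}(a) after rescaling $\eps$, with any constant-factor algorithm
(say, that of~\cite{ACN08}) as $\cA$.

\subsection{Building the Linear Sketch and Its Recovery Algorithm}

Let $k=\lceil n/\eps^2\rceil$ and $L=\lceil 2\log_2n\rceil$. Independently for each
$j=0,\ldots,L$, draw
\begin{enumerate}
\item a set $S_j$ that contains each pair of vertices with probability $2^{-j}$,
these events being $2n$-wise independent;\footnote{Label the pairs by distinct
elements of $\mathbb F_{2^L}$, and pick a uniformly random polynomial of degree less
than $2n$ over this field. A pair belongs to $S_j$ iff the first $j$ bits of the value
at its label are zero.} and
\item an independent sparse recovery matrix $\Phi_j$ from
Proposition~\ref{prop:sparse}, with $s=2k$.
\end{enumerate}
The sketch consists of the vectors $\Phi_j\cdot(G|_{S_j})$. It is linear in $G$, takes
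$O(Lk\log n)=O(\eps^{-2}n\log^2n)$ bits, and its matrix is described by
$O(n\log^2n)$ bits.

\begin{mdframed}
\textbf{Recovery algorithm.} Let $P$ be the clustering into singletons. For
$j=L,L-1,\ldots,0$:
\begin{enumerate}
\item \emph{Sample.} Decode $R=(G-P)|_{S_j}$ from
$\Phi_j\cdot(G|_{S_j})-\Phi_j\cdot(P|_{S_j})$. If the decoder reports \dense, return
the graph $\Gt$ of the previous round (or fail if $j=L$). Otherwise let $H=P+2^jR$,
and if $j=0$, return $H$.
\item \emph{Project and round.} Compute a projection $Y$ of $H$. Form a simple graph
$\Gt$ by including each pair $e$ independently with probability $Y_e$.
\item \emph{Recluster.} Replace $P$ by $\cA(\Gt)$.
\end{enumerate}
\end{mdframed}

The running time is $\poly(n,1/\eps)$. The following lemma controls the noise
introduced by both sampling and rounding.

\begin{lemma}\label{lem:noise}
Let $W\in[-1,1]^N$ have $2n$-wise independent, mean-zero coordinates whose variances
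sum to at most $B$, where $B\geq2n$. Then $\sdp{W}\leq8\sqrt{nB}$ with probability at
least $1-2^{-n}$.
\end{lemma}

\begin{proof}
For fixed $x,y\in\{-1,1\}^n$, Proposition~\ref{prop:tail} shows that
$\sum_{u<v}W_{uv}x_uy_v$ exceeds $4\sqrt{nB}$ with probability at most $8^{-n}$. Take
a union bound over the $4^n$ choices of $(x,y)$ and apply
Proposition~\ref{prop:groth}.
\end{proof}

In the next two subsections, we fix a round $j$ and condition on all earlier rounds.
This fixes the clustering $P$ with which the round starts. It leaves the distribution
of $S_j$ and $\Phi_j$ unchanged, since earlier rounds never look at them. We write
$M=2^jk$, and note that $n\leq\eps^2k\leq\eps^2M$.

\subsection{Sampling the Mistakes}

\begin{lemma}\label{lem:sample}
With high probability, one of the following holds in Step~1:
\begin{enumerate}
\item[(a)] the decoder reports \dense, and $\CC_G(P)>M$;
\item[(b)] the decoder returns $R$, and we have $\CC_G(P)\leq4M$ and
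$\sdp{H-G}\leq16\eps M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $R=(G-P)|_{S_j}$ and $H=P+2^jR$ whether or not decoding succeeds. The number
$\one{R}$ of sampled mistakes is a sum of $2n$-wise independent indicators, with mean
$\mu=2^{-j}\,\CC_G(P)$ and total variance at most $\mu$. By
Proposition~\ref{prop:tail}, except with probability $(2n/k)^n\leq2^{-n}$:
\begin{itemize}
\item if $\mu\leq k$, then $\one{R}\leq2k$ (take $B=\tau=k$);
\item if $\mu>4k$, then $\one{R}>2k$ (take $B=\mu$ and $\tau=\mu/2$).
\end{itemize}
So by Proposition~\ref{prop:sparse}, with high probability either the decoder reports
\dense\ and $\mu>k$, which is (a), or it returns $R$ and $\mu\leq4k$.

It remains to bound $\sdp{H-G}$ when $\mu\leq4k$. The vector $W=R-2^{-j}(G-P)$ equals
$R-\Ex[R]$ and satisfies the hypotheses of Lemma~\ref{lem:noise} with $B=4k$. Since
$H-G=2^jW$, with high probability
\[
\sdp{H-G}\leq2^j\cdot16\sqrt{nk}\leq16\eps M.\qedhere
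\]
\end{proof}

\subsection{Recovering and Rounding a Fractional Graph}

\begin{lemma}\label{lem:round}
If case (b) of Lemma~\ref{lem:sample} holds and $j\geq1$, then with high probability
Step~2 produces a graph with $\sdp{\Gt-G}\leq57\eps M$.
\end{lemma}

\begin{proof}
The graph $G$ is itself a candidate for the projection, so $\sdp{Y-H}\leq\sdp{G-H}+1$.
By the triangle inequality,
\[
\sdp{Y-G}\leq2\sdp{H-G}+1\leq33\eps M .
\]
Given $Y$, the coordinates of $\Gt-Y$ are independent and have mean zero. As
$P_e\in\{0,1\}$, we have $Y_e(1-Y_e)\leq|Y_e-P_e|$. By Lemma~\ref{lem:cost}(a), the
total variance is therefore
\[
\sum_eY_e(1-Y_e)\leq\CC_Y(P)\leq\CC_G(P)+99\eps M\leq9M .
\]
Lemma~\ref{lem:noise} gives $\sdp{\Gt-Y}\leq24\sqrt{nM}\leq24\eps M$ with high
probability. Adding the two errors proves the lemma.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:model}}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
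There are $O(\log n)$ rounds, so with high probability the conclusions of
Lemmas~\ref{lem:sample} and~\ref{lem:round} hold in every executed round, and every
call to $\cA$ succeeds. Assume this happens.

If the decoder never reports \dense, the algorithm returns $H=P+(G-P)=G$ in round
$0$, because $S_0$ contains all pairs. The error is then zero.

Otherwise, it reports \dense\ in some round $j$, and Lemma~\ref{lem:sample} gives
$\CC_G(P)>2^jk$ for the current clustering $P$. Since $2^Lk\geq N\geq\CC_G(P)$, we
have $j<L$. Thus $P=\cA(\Gt)$, where $\Gt$ is the returned graph, built in round
$j+1$. Let $\Delta=\sdp{\Gt-G}$. By Lemma~\ref{lem:round} for round $j+1$, and then
Lemma~\ref{lem:cost}(b),
\[
\Delta\;\leq\;57\eps\cdot2^{j+1}k\;<\;114\,\eps\cdot\CC_G(P)
\;\leq\;114\,\alpha\eps\cdot\big(\OPT(G)+6\Delta\big).
\]
As $684\,\alpha\eps\leq1/2$, this rearranges to $\Delta\leq228\,\alpha\eps\cdot\OPT(G)$.
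\end{proof}

\section{Sublinear Algorithms}\label{sec:sublinear}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
The sketching matrix of Theorem~\ref{thm:main} has an $\Ot(n)$-bit description, from
which any column can be computed in polynomial time and $\Ot(n)$ space. In each model
it suffices to gather the sketch of $G$ in one place.

(a) The coordinator sends the description to all machines. Each replies with the
sketch of its own edges, and the coordinator adds the replies.

(b) A group of at most $n$ machines can add their sketches in two rounds. Each machine
cuts its sketch into nearly equal blocks, one per member of the group. The $i$-th
member receives and adds all the $i$-th blocks, and forwards the sum to a leader. Every
machine sends and receives $\Ot(n)$ bits. The same pattern in reverse broadcasts the
description from the leader. A constant-depth tree of such groups handles any
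polynomial number of machines.

(c) Store the description and the current sketch. When an edge is inserted or deleted,
add or subtract its column.
\end{proof}

\appendix
\section{Omitted Proofs}\label{app:omitted}

Both facts below are standard. We verify them in the exact form used above.

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $t=2n\geq4$ and $\lambda=\sqrt{t/B}\leq1$. The moment $\Ex[X^t]$ is the same as
for fully independent summands, so we may bound it in that case. From
$e^z\leq1+z+\frac34z^2$ for $|z|\leq1$, we get
$\Ex[e^{\pm\lambda X}]\leq e^{3\lambda^2B/4}=e^{3t/4}$. From $z\leq e^{z-1}$ with
$z=\lambda|X|/t$, we get $X^t\leq(t/(e\lambda))^t\,e^{\lambda|X|}$. Hence
\[
\Ex[X^t]\leq2e^{-t/4}(tB)^{t/2}\leq(2nB)^n,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Number the pairs $1,\ldots,N$, fix a prime $q\in[n^{c+2},2n^{c+2}]$, and draw $\xi$
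uniformly from $\mathbb F_q$. The $i$-th column of $\Phi$ is
$(1,i,i^2,\ldots,i^{2s-1},\xi^i)$, with entries reduced modulo $q$. Modulo $q$, the
first $2s$ entries of $\Phi\cdot Z$ form a Reed--Solomon syndrome, from which the
Berlekamp--Massey algorithm~\cite{Mas69} recovers $Z$ in polynomial time whenever $Z$
has at most $s$ nonzero entries.

The decoder runs this algorithm. It returns the resulting candidate $Z'$ if $Z'$ lies
in $\{-1,0,1\}^N$, has at most $s$ nonzero entries, and agrees with the last entry of
the sketch modulo $q$. In all other cases it reports \dense. An error requires
$Z'\neq Z$ and $\sum_i(Z_i-Z'_i)\,\xi^i=0$ in $\mathbb F_q$. Since $Z'$ does not
depend on $\xi$, this has probability at most $N/q\leq n^{-c}$.
\end{proof}

\end{document}
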